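\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the Cost of Lowering Spectral Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how ill-conditioned a similarity must be to lower the norm of a unital bounded homomorphism on a uniform algebra to a given value $\lambda\geq1$. We show that, up to a factor $2$, this cost has the form $\sup_{n}a_{n}\lambda^{-n}$, where $n=0,1,2,\ldots$, $a_{0}=1$ and the $a_{n}\geq0$ grow at most exponentially. Conversely, every such function is exactly the cost of a homomorphism on the disk algebra. The factor $2$ is optimal in the class of all uniform algebras, because homomorphisms on the infinite polydisk algebra reproduce the cost of every bounded set of operators.
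\end{abstract}

\maketitle

\section{Introduction}

Consider an operator $M$ on a complex Hilbert space $H$ that obeys an estimate
\begin{align*}
\|p(M)\|\leq\kappa\sup_{z\in W}|p(z)|
\end{align*}
for some bounded set $W\subset\mathbb{C}$ and every polynomial $p$. Passing to an equivalent inner product on $H$ does not affect the existence of such a \textit{spectral constant} $\kappa$, but it does affect its best value. This article is about the rate at which a distortion of the inner product can be traded for a smaller constant.

We work in the framework of Schwenninger--de Vries \cite{SV}. Thus $A$ is a unital uniform algebra, $\gamma\colon A\to\mathscr{L}(H)$ is a unital bounded homomorphism, and $\|\gamma\|$ plays the role of the best spectral constant. The basic example of $A$ is the algebra $A(\Omega)$ of functions that are holomorphic on a non-empty bounded open set $\Omega\subset\mathbb{C}$ with smooth boundary and continuous on its closure $\Omega^{-}$. For invertible $S\in\mathscr{L}(H)$ put $\cond(S):=\|S\|\|S^{-1}\|$. We define the \textit{cost} of $\gamma$ by
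\begin{align*}
C_{\gamma}(\lambda):=\inf\{\cond(S):\|S\gamma(\cdot)S^{-1}\|\leq\lambda\}\in[1,\infty],\qquad\lambda\geq1.
\end{align*}
Clearly $C_{\gamma}(\lambda)\geq\|\gamma\|/\lambda$, and $C_{\gamma}(\lambda)=1$ precisely when $\lambda\geq\|\gamma\|$.

Our question comes from the geometry of \textit{extremal pairs}, that is, of norm-one elements $f_{0}\in A$ and $x_{0}\in H$ with $\|\gamma(f_{0})x_{0}\|=\|\gamma\|$. If $\|\gamma\|>1$, then $x_{0}$ is orthogonal to $\gamma(f_{0})x_{0}$, see \cite[Theorem 5.1]{CGL} and \cite[Proposition 1]{SV}. Stretching the direction of $x_{0}$ by a factor $t>1$ therefore divides the quotient $\|\gamma(f_{0})x_{0}\|/\|x_{0}\|$ by $t$, which is the most that a similarity with condition number $t$ can achieve. So each individual extremal pair suggests that $C_{\gamma}(\lambda)=\|\gamma\|/\lambda$ for $\lambda\leq\|\gamma\|$. However, different pairs may call for incompatible similarities. Which functions $C_{\gamma}$ actually occur?

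Earlier work has mostly been concerned with the value $\lambda=1$. For the disk algebra $A(\mathbb{D})$, Paulsen's theorem \cite[Theorem 9.1]{Pau} identifies $C_{\gamma}(1)$ with the completely bounded norm of $\gamma$. Pisier's solution of Halmos's problem \cite{Pis97} shows that this number can be infinite. His example satisfies $C_{\gamma}(\lambda)=O(1/(\lambda-1))$ as $\lambda\downarrow1$, see \cite[Remark 1.3]{Pis97}. Kalton--Le Merdy \cite{KL} found operators whose power bound cannot be brought close to $1$ by any similarity, but these operators are not polynomially bounded. For intermediate values of $\lambda$ there is the standard interpolation bound
\begin{align}\label{three lines}
C_{\gamma}(\|\gamma\|^{\theta})\leq C_{\gamma}(1)^{1-\theta},\qquad0<\theta<1,
\end{align}
which comes from the three lines theorem. Closest in spirit to our work is Pisier's theory of the similarity degree \cite{Pis99}. It shows that the best exponent with which $\|\gamma\|$ controls the completely bounded norm, uniformly over all homomorphisms on a given algebra, is an integer whenever it is finite.

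We show that integer exponents govern the cost of each single homomorphism. By Theorem \ref{main}, the function $C_{\gamma}$ lies between $\sup_{n\geq0}a_{n}\lambda^{-n}$ and twice this quantity, where $a_{0}=1$ and $0\leq a_{n}\leq\|\gamma\|^{n}$. By Theorem \ref{planar}, every supremum of this form with $a_{0}=1$ and at most exponentially growing $a_{n}\geq0$ is exactly the cost of a homomorphism on $A(\Omega)$, acting on an infinite-dimensional space. Together these results answer the question up to a factor $2$. They also yield a replacement for (\ref{three lines}) that is sharp up to this factor and can be smaller than (\ref{three lines}) by an arbitrarily large factor.

For the class of all uniform algebras we give an exact, though less explicit, answer as well. The costs of their homomorphisms are the same as the costs of arbitrary bounded sets of operators. Commutativity and the orthogonality of extremal pairs thus impose no restriction of their own. We use this to show that the factor $2$ cannot be improved in that class.

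\section{Main Result}

We begin with a form of the orthogonality relation that does not require the norm to be attained. The argument is that of \cite[Proposition 1]{SV}. See \cite{HM} for a related completely bounded statement.

\begin{lemma}\label{orthogonal}
Let $\gamma\colon A\to\mathscr{L}(H)$ be a unital bounded homomorphism on a unital uniform algebra. If $\|\gamma\|>1$, then
\begin{align*}
\|\gamma\|=\sup_{\|f\|\leq1}\inf_{c\in\mathbb{C}}\|\gamma(f)-c\|.
\end{align*}
\end{lemma}
\begin{proof}
Put $\kappa:=\|\gamma\|$. Choose $f_{n}$ in the unit ball of $A$ and unit vectors $x_{n}$ such that $\|\gamma(f_{n})x_{n}\|\to\kappa$ and $\alpha_{n}:=\langle\gamma(f_{n})x_{n},x_{n}\rangle$ has a limit $\alpha$. For $|a|<1$ the function $(f_{n}-a)/(1-a^{*}f_{n})$ lies in the unit ball of $A$, so
\begin{align*}
\|(\gamma(f_{n})-a)x_{n}\|\leq\kappa\|(1-a^{*}\gamma(f_{n}))x_{n}\|.
\end{align*}
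After squaring we obtain in the limit
\begin{align*}
2(\kappa^{2}-1)\operatorname{Re}(a^{*}\alpha)\leq(\kappa^{4}-1)|a|^{2}.
\end{align*}
Taking for $a$ a small positive multiple of $\alpha$ gives $\alpha=0$. Hence
\begin{align*}
\inf_{c\in\mathbb{C}}\|\gamma(f_{n})-c\|^{2}\geq\|\gamma(f_{n})x_{n}\|^{2}-|\alpha_{n}|^{2}\to\kappa^{2}.
\end{align*}
The opposite inequality is trivial.
\end{proof}

The cost makes sense for any non-empty bounded set $\mathscr{X}$ of operators on a non-zero Hilbert space $E$. For $\lambda\geq1$ we put
\begin{align*}
C_{\mathscr{X}}(\lambda):=\inf\{\cond(S):\|SXS^{-1}\|\leq\lambda\text{ for all }X\in\mathscr{X}\}.
\end{align*}
Thus $C_{\gamma}$ is the cost of the image of the unit ball of $A$. In terms of $Q:=S^{*}S$, the condition $\|SXS^{-1}\|\leq\lambda$ reads $X^{*}QX\leq\lambda^{2}Q$.

We shall use Paulsen's theorem \cite[Theorem 9.1]{Pau} in the following form. If $\theta$ is a unital homomorphism from a unital operator algebra to $\mathscr{L}(E)$, then $\|\theta\|_{\mathrm{cb}}\in[1,\infty]$ is the infimum of $\cond(S)$ over all $S$ for which $S\theta(\cdot)S^{-1}$ is completely contractive. We apply it to a holomorphic family of homomorphisms on a free algebra, a device that also appears in \cite{Pis99}.

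\begin{lemma}\label{envelope}
For every non-empty bounded set $\mathscr{X}\subset\mathscr{L}(E)$ there is a set $\mathscr{G}$ of complex polynomials such that
\begin{align*}
C_{\mathscr{X}}(1/|w|)=\sup_{g\in\mathscr{G}}|g(w)|,\qquad0<|w|\leq1.
\end{align*}
In particular, $C_{\mathscr{X}}$ is lower semicontinuous.
\end{lemma}
\begin{proof}
Let $\mathscr{P}$ be the algebra of polynomials in non-commuting variables $t_{X}$, $X\in\mathscr{X}$. Define the norm of a matrix over $\mathscr{P}$ as the supremum of its norms under all substitutions of Hilbert space contractions for the variables. This makes $\mathscr{P}$ a unital operator algebra. A unital homomorphism on $\mathscr{P}$ is completely contractive if and only if it sends every variable to a contraction.

Let $\theta_{w}$ be the unital homomorphism with $\theta_{w}(t_{X})=wX$. By Paulsen's theorem, $\|\theta_{w}\|_{\mathrm{cb}}=C_{\mathscr{X}}(1/|w|)$. So we can let $\mathscr{G}$ consist of the polynomials $w\mapsto\langle\theta_{w}(P)x,y\rangle$, where $P$ is a square matrix over $\mathscr{P}$ of norm at most $1$ and $x,y$ are unit vectors.
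\end{proof}

Hadamard's three circles theorem now gives (\ref{three lines}). However, that theorem makes no use of the fact that polynomials are single-valued. That maximum modulus functions can be approximated by expressions with integer exponents goes back to Erd\H{o}s--K\H{o}v\'ari \cite{EK}, see also \cite{AD}. We give a direct proof of the estimate that we need. The second assertion below rests on the classical equality case of the three circles theorem.

\begin{proposition}\label{two terms}
Let $\mathscr{X}\subset\mathscr{L}(E)$ be non-empty and bounded. If $1\leq\nu\leq\lambda\leq\mu$ and $n\geq0$ is an integer, then
\begin{align}\label{two term bound}
C_{\mathscr{X}}(\lambda)\leq(\mu/\lambda)^{n}C_{\mathscr{X}}(\mu)+(\nu/\lambda)^{n+1}C_{\mathscr{X}}(\nu).
\end{align}
Moreover, if $C_{\mathscr{X}}(\lambda)=c\lambda^{-p}$ on a non-empty open interval, where $c$ and $p$ are real numbers, then $p$ is an integer.
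\end{proposition}
\begin{proof}
For (\ref{two term bound}) we may assume that $s:=\lambda/\mu<1<t:=\lambda/\nu$. Take $g\in\mathscr{G}$ and put
\begin{align*}
h(w):=w^{-n}g(w/\lambda),\qquad k(w):=\frac{(1-s^{2})(1-t^{-2})}{(w-1)(1-s^{2}/w)(1-w/t^{2})}.
\end{align*}
The only pole of $k$ in the annulus $s\leq|w|\leq t$ is at $1$, with residue $1$. Hence $h(1)$ is the mean of $hk$ over $|w|=t$ minus its mean over $|w|=s$. On these circles we have
\begin{align*}
|k(w)|\leq\frac{1-s^{2}}{|1-w|^{2}}\quad(|w|=s),\qquad t|k(w)|\leq\frac{1-t^{-2}}{|1-1/w|^{2}}\quad(|w|=t).
\end{align*}
Both majorants are Poisson kernels and have mean $1$. Therefore
\begin{align*}
|g(1/\lambda)|\leq s^{-n}C_{\mathscr{X}}(\mu)+t^{-n-1}C_{\mathscr{X}}(\nu),
\end{align*}
and the supremum over $g$ gives (\ref{two term bound}).

Under the second hypothesis we have $\sup_{g\in\mathscr{G}}|g(w)|=c|w|^{p}$ on an open annulus. Montel's theorem provides a holomorphic function $g$ on this annulus with $|g(w)|\leq c|w|^{p}$ everywhere and with equality at one point. The subharmonic function $\log|g(w)|-p\log|w|$ is then constant. So $g$ has no zeros and $wg'(w)/g(w)=p$, which shows that $p$ is a winding number.
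\end{proof}

Next we explain how to produce homomorphisms with a given cost. Fix a non-empty bounded set $\mathscr{X}\subset\mathscr{L}(E)$ and a number $b\geq1$ with $\|X\|\leq b$ for all $X\in\mathscr{X}$. Let $\mathscr{Y}\subset\mathscr{X}$ be finite and non-empty, let $N\geq2$ and put $\rho:=1-1/N$. A \textit{model} of $\mathscr{Y}$ over $A$ of length $N$ is a unital bounded homomorphism $\gamma\colon A\to\mathscr{L}(Z\otimes E)$, where $Z$ is a finite-dimensional Hilbert space, with the following two properties.
\begin{enumerate}
\item[(M1)] If $1\leq\lambda\leq b$ and $\|SXS^{-1}\|\leq\lambda$ for all $X\in\mathscr{Y}$, then
\begin{align*}
\|(1\otimes S)\gamma(\cdot)(1\otimes S)^{-1}\|\leq\lambda.
\end{align*}
\item[(M2)] There are subspaces $G_{0},\ldots,G_{N}\subset Z$ of a common dimension $m\geq1$ as follows. For all $l<N$ and $X\in\mathscr{Y}$ there exist orthonormal bases $(x_{i})$ of $G_{l}$ and $(y_{i})$ of $G_{l+1}$, and elements $f_{i}$ of the unit ball of $A$, such that
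\begin{align*}
\gamma(f_{i})(x_{i}\otimes v)=\rho\,y_{i}\otimes Xv,\qquad v\in E,\ 1\leq i\leq m.
\end{align*}
\end{enumerate}
In (M2) the images at one step span the same space as the arguments at the next step. This is what prevents a similarity from stretching all arguments while shrinking all images.

\begin{lemma}\label{transfer}
If every finite non-empty subset of $\mathscr{X}$ has models over $A$ of all lengths, then $C_{\gamma}=C_{\mathscr{X}}$ for some unital bounded homomorphism $\gamma$ on $A$.
\end{lemma}
\begin{proof}
Choose one model for each pair $(\mathscr{Y},N)$ and let $\gamma$ be their direct sum. By (M1) we have $\|\gamma\|\leq b$ and $C_{\gamma}\leq C_{\mathscr{X}}$ on $[1,b]$. Beyond $b$ both costs are equal to $1$.

Conversely, suppose that $\|S\gamma(\cdot)S^{-1}\|\leq\lambda$, where $S$ is normalized so that $1\leq S^{*}S\leq c^{2}$ with $c=\cond(S)$. Within the summand $(\mathscr{Y},N)$, define operators $Q_{l}$ on $E$ by
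\begin{align*}
\langle Q_{l}v,v\rangle:=\frac{1}{m}\sum_{i=1}^{m}\|S(x_{i}\otimes v)\|^{2},
\end{align*}
where $(x_{i})$ is an orthonormal basis of $G_{l}$. The sum is a trace, so it does not depend on the basis. We have $1\leq Q_{l}\leq c^{2}$, and (M2) gives
\begin{align}\label{chain}
\rho^{2}X^{*}Q_{l+1}X\leq\lambda^{2}Q_{l},\qquad l<N,\ X\in\mathscr{Y}.
\end{align}
The mean $Q_{\mathscr{Y},N}$ of $Q_{0},\ldots,Q_{N-1}$ therefore satisfies
\begin{align*}
(1-1/N)^{2}X^{*}(Q_{\mathscr{Y},N}-c^{2}/N)X\leq\lambda^{2}Q_{\mathscr{Y},N},\qquad X\in\mathscr{Y}.
\end{align*}
Let $Q$ be a cluster point of the net $(Q_{\mathscr{Y},N})$ in the weak operator topology. Then $1\leq Q\leq c^{2}$ and $X^{*}QX\leq\lambda^{2}Q$ for all $X\in\mathscr{X}$. Hence $C_{\mathscr{X}}(\lambda)\leq c$.
\end{proof}

Let $\mathbb{T}$ be the unit circle. The infinite polydisk algebra $A(\mathbb{D}^{\infty})$ is the closure in $C(\mathbb{T}^{\mathbb{N}})$ of the polynomials in the coordinate functions. Like the examples of Parrott \cite{Par} and Varopoulos \cite{Var}, our models over this algebra come from commuting nilpotent operators. The variables are divided into $N$ groups that are meant to act in a fixed order. A variable that is applied too early is stored until its turn comes, and this makes the operators commute.

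\begin{proposition}\label{polydisk}
Every finite non-empty subset of $\mathscr{X}$ has models over $A(\mathbb{D}^{\infty})$ of all lengths.
\end{proposition}
\begin{proof}
Let $\mathscr{Y}=\{X_{1},\ldots,X_{q}\}$ and $N\geq2$. Choose first $\delta\in(0,1)$ and then $m\in\mathbb{N}$ such that
\begin{align}\label{choice}
\delta\sqrt{q}\,b\leq\frac{1}{3^{N}N},\qquad\frac{(\sqrt{q}\,b)^{N}}{\delta^{N}\sqrt{m}}\leq\frac{1}{3^{N}N}.
\end{align}
Let $(e_{i})$ be the standard basis and $(u_{i})$ the Fourier basis of $\mathbb{C}^{m}$, so that $|\langle u_{i},e_{j}\rangle|^{2}=1/m$. Put $V:=\mathbb{C}^{m}\otimes E$ and $I:=\{1,\ldots,m\}\times\{1,\ldots,q\}$. For $\alpha=(i,s)\in I$ define $B_{\alpha}:=u_{i}e_{i}^{*}\otimes X_{s}$. The positive map $\Psi(Y):=\sum_{\alpha}B_{\alpha}YB_{\alpha}^{*}$ on $\mathscr{L}(V)$ satisfies
\begin{align}\label{Psi}
\Psi(1)\leq qb^{2},\qquad\Psi(B_{\alpha}B_{\alpha}^{*})\leq b^{2}\Psi(u_{i}u_{i}^{*}\otimes1)\leq qb^{4}/m.
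\end{align}

\textit{The operators.} For $\sigma\subset\{1,\ldots,N\}$ let $k(\sigma)\geq0$ be the largest $k$ with $\{1,\ldots,k\}\subset\sigma$, and put $\sigma':=\sigma\setminus\{1,\ldots,k(\sigma)\}$. Define
\begin{align*}
H_{\sigma}:=V\otimes\bigotimes_{l\in\sigma'}\ell^{2}(I),\qquad H:=\bigoplus_{\sigma}H_{\sigma}.
\end{align*}
Then $H=Z\otimes E$ with $Z$ finite-dimensional. We write $[\alpha_{l}]_{l\in\sigma'}$ for the standard basis vectors of $\bigotimes_{l\in\sigma'}\ell^{2}(I)$. Given $\sigma\subset\tau$ and indices $\alpha_{l}\in I$ for $l\in\tau\setminus\sigma$, consider the map from $H_{\sigma}$ to $H_{\tau}$ defined by
\begin{align}\label{step}
v\otimes[\alpha_{l}]_{l\in\sigma'}\mapsto\delta^{|\tau'|-|\sigma'|}B_{\alpha_{k(\tau)}}\cdots B_{\alpha_{k(\sigma)+1}}v\otimes[\alpha_{l}]_{l\in\tau'},
\end{align}
where an empty product is $1$. Let $T_{l,\alpha}$ be zero on $H_{\sigma}$ if $l\in\sigma$. Otherwise let it act by (\ref{step}) with $\tau=\sigma\cup\{l\}$ and $\alpha_{l}=\alpha$.

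Under composition of maps of the form (\ref{step}), the exponents of $\delta$ telescope and the products of the $B_{\alpha}$ concatenate. So a product of operators $T_{l,\alpha_{l}}$ with distinct $l\notin\sigma$ acts on $H_{\sigma}$ by (\ref{step}), whatever the order of its factors. All other products vanish on $H_{\sigma}$. In particular, the $T_{l,\alpha}$ commute. Label $N|I|$ of the coordinate functions as $z_{l,\alpha}$. For a polynomial $f$ let $\gamma_{0}(f)$ be the result of substituting $T_{l,\alpha}$ for $z_{l,\alpha}$ and $0$ for all other coordinates.

\textit{The small blocks.} Let $\|f\|\leq1$. The block of $\gamma_{0}(f)$ from $H_{\sigma}$ to $H_{\tau}$ vanishes unless $\sigma\subset\tau$. In that case put $d:=k(\tau)-k(\sigma)$. The coefficients in $f$ of the monomials $\prod_{l\in\tau\setminus\sigma}z_{l,\alpha_{l}}$ form a vector $\varphi\in\bigotimes_{l\in\tau\setminus\sigma}\ell^{2}(I)$, and $\|\varphi\|\leq1$ by Parseval's identity. Up to the order of the tensor factors, the block is
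\begin{align*}
\xi\mapsto\delta^{|\tau\setminus\sigma|-d}(R_{d}\otimes1)(\xi\otimes\varphi).
\end{align*}
Here $R_{d}\colon V\otimes\ell^{2}(I)^{\otimes d}\to V$ is the row of all products of $d$ operators $B_{\alpha}$, so that $R_{d}R_{d}^{*}=\Psi^{d}(1)$. If $d\leq1$ and $|\tau\setminus\sigma|>d$, then the block has norm at most $\delta\sqrt{q}\,b$.

Suppose that $d\geq2$. The position $k(\sigma)+1$ belongs to $\tau\setminus\sigma$, and we expand $\varphi=\sum_{\alpha}[\alpha]\otimes\varphi_{\alpha}$ along this position. Put $\xi_{i}:=(e_{i}e_{i}^{*}\otimes1)\xi$. The contribution of $\alpha=(i,s)$ to $(R_{d}\otimes1)(\xi\otimes\varphi)$ is the image of $\xi_{i}\otimes\varphi_{\alpha}$ under an ampliation of $R_{d-1}(B_{\alpha}\otimes1)$. By (\ref{Psi}),
\begin{align*}
\|R_{d-1}(B_{\alpha}\otimes1)\|^{2}=\|\Psi^{d-1}(B_{\alpha}B_{\alpha}^{*})\|\leq q^{d-1}b^{2d}/m.
\end{align*}
Since $\sum_{i,s}\|\xi_{i}\|\|\varphi_{(i,s)}\|\leq\sqrt{q}\|\xi\|$, the block has norm at most $\delta^{-N}(\sqrt{q}\,b)^{N}/\sqrt{m}$. There are $3^{N}$ pairs $\sigma\subset\tau$. By (\ref{choice}) the blocks considered so far add up to an operator of norm at most $1/N$.

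\textit{The remaining blocks.} These satisfy $|\tau\setminus\sigma|=d\leq1$. Their sum is $f(0)+L_{1}+\cdots+L_{N}$, where $L_{l}$ collects the blocks with $k(\sigma)=l-1$, $\tau=\sigma\cup\{l\}$ and $k(\tau)=l$. Each block of $L_{l}$ is an ampliation of $\sum_{\alpha}\partial_{l,\alpha}f(0)B_{\alpha}$, distinct $\sigma$ correspond to distinct $\tau$, and $L_{l}^{2}=0$.

Assume now that $1\leq\lambda\leq b$ and $\|X_{s}\|\leq\lambda$ for all $s$, and put $a:=|f(0)|$. The Schwarz--Pick lemma, applied on complex lines through the origin, gives
\begin{align*}
\sum_{l}\|L_{l}\|\leq\lambda\sum_{l,\alpha}|\partial_{l,\alpha}f(0)|\leq\lambda(1-a^{2}).
\end{align*}
So $f(0)+\sum_{l}L_{l}$ is a convex combination of operators $f(0)+L$ with $L^{2}=0$ and $\|L\|\leq\lambda(1-a^{2})$. Decomposing $H$ as $(\ker L)^{\perp}\oplus\ker L$ shows that
\begin{align*}
\|f(0)+L\|\leq\lambda\left\|\begin{pmatrix}a&0\\1-a^{2}&a\end{pmatrix}\right\|=\lambda.
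\end{align*}
Thus $\gamma_{0}$ extends to $A(\mathbb{D}^{\infty})$ and $\|\gamma_{0}\|\leq\lambda+1/N\leq\lambda/\rho$.

\textit{Removing the error.} Define $\gamma(f):=\gamma_{0}(f(\rho\,\cdot))$. Let $f$ be non-constant with $\|f\|\leq1$. Then $f(\rho\,\cdot)$ takes its values in the closed pseudohyperbolic disk with center $f(0)$ and radius $\rho$, which is a Euclidean disk of radius at most $\rho$. If $c$ is its Euclidean center, then $\|\gamma(f)-c\|\leq\rho\|\gamma_{0}\|\leq\lambda$. Lemma \ref{orthogonal} now gives $\|\gamma\|\leq\lambda$.

Conjugation by $1\otimes S$ merely replaces each $X_{s}$ by $SX_{s}S^{-1}$ in the construction, so (M1) holds. For (M2) let $G_{l}$ be the copy of $\mathbb{C}^{m}$ that belongs to $\sigma=\{1,\ldots,l\}$. The operator $\gamma(z_{l+1,(i,s)})$ maps $e_{i}\otimes v\in G_{l}\otimes E$ to $\rho\,u_{i}\otimes X_{s}v\in G_{l+1}\otimes E$.
\end{proof}

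We can now prove the main theorem.

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\gamma\colon A\to\mathscr{L}(H)$ be a unital bounded homomorphism on a unital uniform algebra. For $n=0,1,2,\ldots$ put
\begin{align*}
a_{n}:=\inf_{S}\ \cond(S)\|S\gamma(\cdot)S^{-1}\|^{n},
\end{align*}
so that $a_{0}=1$ and $a_{n}\leq\|\gamma\|^{n}$. Then for all $\lambda\geq1$
\begin{align}\label{main estimate}
\sup_{n\geq0}\frac{a_{n}}{\lambda^{n}}\leq C_{\gamma}(\lambda)\leq2\sup_{n\geq0}\frac{a_{n}}{\lambda^{n}}.
\end{align}
\item[(ii)] A function is the cost of a unital bounded homomorphism on some unital uniform algebra if and only if it is the cost of a non-empty bounded set of Hilbert space operators. The algebra can always be taken to be $A(\mathbb{D}^{\infty})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) follows from Lemma \ref{transfer} and Proposition \ref{polydisk}.

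For (i), note that $a_{n}=\inf_{\mu\geq1}\mu^{n}C_{\gamma}(\mu)$, which gives the lower bound. Fix $\lambda$ and let $s$ be the supremum in (\ref{main estimate}). We may assume that $s$ is finite. Put $a_{n}^{+}:=\inf_{\mu\geq\lambda}\mu^{n}C_{\gamma}(\mu)$, so that $a_{0}^{+}=a_{0}$.

Suppose first that $a_{n+1}<a_{n+1}^{+}$ for some $n$, and take the least such $n$. Then $a_{n}=a_{n}^{+}$, whereas $a_{n+1}$ is the infimum of $\nu^{n+1}C_{\gamma}(\nu)$ over $1\leq\nu\leq\lambda$. By (\ref{two term bound}),
\begin{align*}
C_{\gamma}(\lambda)\leq a_{n}\lambda^{-n}+a_{n+1}\lambda^{-n-1}\leq2s.
\end{align*}
Otherwise $a_{n}=a_{n}^{+}$ for all $n$. For $n\geq1$ we can then choose $\mu_{n}\geq\lambda$ with $(\mu_{n}/\lambda)^{n}C_{\gamma}(\mu_{n})\leq s+1/n$. Since $C_{\gamma}\geq1$, this forces $\mu_{n}\to\lambda$. Lower semicontinuity gives $C_{\gamma}(\lambda)\leq s$.
\end{proof}

The following example shows that the factor $2$ in (\ref{main estimate}) is optimal.

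\begin{example}\label{sharp}
For $t>1$ let $\mathscr{X}$ consist of the eight matrices
\begin{align*}
\begin{pmatrix}0&0&0\\\pm t^{2}&0&0\\\pm t^{3}&\pm t^{2}&0\end{pmatrix}.
\end{align*}
This set is invariant under conjugation by diagonal matrices of signs. By averaging $S^{*}S$ over these conjugations we see that it suffices to consider $S=\diag(s_{0},s_{1},s_{2})$ with positive entries. For such $S$ and every $X\in\mathscr{X}$,
\begin{align*}
\frac{\|SXS^{-1}\|}{\lambda}=\left\|\begin{pmatrix}x&0\\z&y\end{pmatrix}\right\|,\qquad x:=\frac{t^{2}s_{1}}{\lambda s_{0}},\quad y:=\frac{t^{2}s_{2}}{\lambda s_{1}},\quad z:=\frac{t^{3}s_{2}}{\lambda s_{0}}.
\end{align*}
This norm is at most $1$ if and only if $x,y\leq1$ and $z^{2}\leq(1-x^{2})(1-y^{2})$. These conditions imply $z+xy\leq1$, and they are equivalent to it if $s_{1}^{2}=s_{0}s_{2}$. Hence
\begin{align*}
C_{\mathscr{X}}(\lambda)=\max\{1,\ t^{3}/\lambda+t^{4}/\lambda^{2}\}.
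\end{align*}
By Theorem \ref{main}(ii) this is the cost of a homomorphism $\gamma$ on $A(\mathbb{D}^{\infty})$. Its coefficients satisfy $a_{1}\leq t^{2}C_{\gamma}(t^{2})=t^{3}+t^{2}$ and $a_{n}\leq C_{\gamma}(1)=t^{3}+t^{4}$ for $n\geq2$. At $\lambda=t$ we obtain
\begin{align*}
\sup_{n\geq0}a_{n}t^{-n}\leq t^{2}+t,\qquad C_{\gamma}(t)=2t^{2}.
\end{align*}
It remains to let $t\to\infty$.
\end{example}

\section{Applications to Functional Calculi}

In this section $\Omega\subset\mathbb{C}$ is a non-empty bounded open set with smooth boundary. Our aim is to construct models of a single operator over $A(\Omega)$. Only one variable is available now, and the coordinates $z_{l,\alpha}$ are replaced by widely separated powers of it. Lacunary exponents are also at the heart of the examples of Foguel \cite{Fog} and Pisier \cite{Pis97}. The alternating products of diagonal and constant matrices used below are those of the Blecher--Paulsen factorization \cite{BP}.

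Norms $\|\cdot\|_{p}$ refer to normalized arc length on $\mathbb{T}$. For vector-valued functions $\xi$ and $h$ on $\mathbb{T}$, we write $|\xi|$ and $(\xi\mid h)$ for the pointwise norm and inner product. The \textit{frequencies} of a trigonometric polynomial are the indices of its non-zero Fourier coefficients. A \textit{delay} is a diagonal matrix whose diagonal entries are positive integer powers of $z$.

\begin{lemma}\label{one step}
For all $d\in\mathbb{N}$ and $\varepsilon>0$ there are $R,L\in\mathbb{N}$, a delay $D$ and a constant unitary matrix $U$, both of size $R$, with the following property. Let $V$ be a finite-dimensional Hilbert space and let $\xi,g$ be trigonometric polynomials with values in $V^{R}$. Suppose that the frequencies of $\xi$ lie in $[-d,-1]$, and that frequencies of distinct components of $g$ differ by at least $L$. Then
\begin{align*}
\|(\xi\mid DUg)\|_{1}\leq\varepsilon\|\xi\|_{2}\|g\|_{2}.
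\end{align*}
\end{lemma}
\begin{proof}
Choose $k,R\in\mathbb{N}$ with $(4k)^{-1/4}+(2k/R)^{1/2}\leq\varepsilon/\sqrt{d}$. Put $n_{a}:=2^{a+1}d$ and $\omega:=\exp(2\pi i/R)$, and define
\begin{align*}
D:=\diag(z^{n_{1}},\ldots,z^{n_{R}}),\quad U:=R^{-1/2}(\omega^{aj})_{a,j},\quad L:=(4k+3)(n_{R}+d).
\end{align*}
Since $\|\xi\|_{\infty}\leq\sqrt{d}\|\xi\|_{2}$, it suffices to prove the bound $\varepsilon\|g\|_{2}/\sqrt{d}$ under the assumption $|\xi|\leq1$.

Put $\eta:=U^{*}D^{*}\xi$. Then $|\eta|\leq1$, $(\xi\mid DUg)=(\eta\mid g)$ and
\begin{align*}
R|\eta_{j}|^{2}=|\xi|^{2}+\sum_{a\neq a'}\omega^{(a'-a)j}z^{n_{a'}-n_{a}}(\xi_{a}\mid\xi_{a'}).
\end{align*}
The numbers $n_{a'}-n_{a}$ are distinct non-zero multiples of $2d$, while $|\xi|^{2}$ and $(\xi_{a}\mid\xi_{a'})$ have their frequencies in $(-d,d)$. So the terms on the right are mutually orthogonal, and $R^{2}\|\eta_{j}\|_{4}^{4}\leq2\|\xi\|_{4}^{4}\leq2$. The function $w:=\sum_{j}|\eta_{j}|^{4}$ therefore satisfies $0\leq w\leq1$ and $\|w\|_{1}\leq2/R$.

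We split $(\eta\mid g)$ by means of $p:=(1-w)^{k}$. From $(1-p)^{2}\leq1-p\leq kw$ we get
\begin{align*}
\|(1-p)(\eta\mid g)\|_{1}\leq\|1-p\|_{2}\|g\|_{2}\leq(2k/R)^{1/2}\|g\|_{2}.
\end{align*}
On the other hand, $|p\eta_{j}|^{4}\leq w(1-w)^{4k}\leq1/(4k)$. The frequencies of $p\eta_{j}$ have modulus at most $(2k+1)(n_{R}+d)<L/2$. So the functions $(p\eta_{j}\mid g_{j})$ are mutually orthogonal, and
\begin{align*}
\|p(\eta\mid g)\|_{1}\leq\Big(\sum_{j}\|(p\eta_{j}\mid g_{j})\|_{2}^{2}\Big)^{1/2}\leq(4k)^{-1/4}\|g\|_{2}.
\end{align*}
Adding the two estimates completes the proof.
\end{proof}

We iterate this lemma along a tree. Call a matrix function \textit{elementary} if it has the form $DU\Lambda$ with delays $D,\Lambda$ and a constant unitary $U$. Such functions are unitary on $\mathbb{T}$, and direct sums of them are again elementary. We write $H^{2}$ for the vector-valued Hardy space of the appropriate size.

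\begin{lemma}\label{tree}
For all $N,d\in\mathbb{N}$ and $\varepsilon>0$ there are elementary functions $B_{1},\ldots,B_{N}$ of a common size such that, with $\Theta_{0}:=1$ and $\Theta_{l}:=B_{1}\cdots B_{l}$,
\begin{align*}
\|(\xi\mid h)\|_{1}\leq\varepsilon\|\xi\|_{2}\|h\|_{2}
\end{align*}
whenever $0\leq l<N$, $\xi\in z^{-d}H^{2}\ominus\Theta_{l}H^{2}$ and $h\in\Theta_{l+1}H^{2}\ominus\Theta_{N}H^{2}$.
\end{lemma}
\begin{proof}
Fix $\varepsilon$. We use induction on $N$, for all $d$ simultaneously. If $N=1$, then $h=0$ and we can take $B_{1}=z^{2}$. By the Cauchy--Schwarz inequality, a direct sum of copies of a solution is again a solution, with the same degrees.

Let $N\geq2$. Take $R,L,D,U$ from Lemma \ref{one step} and let $n$ be the degree of $D$. Put $t_{1}:=1$. Successively for $j=1,\ldots,R$, choose a solution $B_{1}^{(j)},\ldots,B_{N-1}^{(j)}$ for the parameters $N-1$ and $d+n+t_{j}$, with partial products $\Theta_{l}^{(j)}$, and put
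\begin{align*}
t_{j+1}:=t_{j}+\deg\Theta_{N-1}^{(j)}+L.
\end{align*}
After passing to direct sums of copies, we may assume that these $R$ solutions act on the same space $V$. On $V^{R}$ define
\begin{align*}
B_{1}:=DU\diag(z^{t_{1}},\ldots,z^{t_{R}})\otimes1_{V},\qquad B_{l+1}:=\bigoplus_{j=1}^{R}B_{l}^{(j)}\quad(1\leq l<N).
\end{align*}
Let $l,\xi,h$ be as in the statement. The components $h_{j}$ of $B_{1}^{*}h$ lie in $\Theta_{l}^{(j)}H^{2}\ominus\Theta_{N-1}^{(j)}H^{2}$.

Suppose that $l=0$. Every matrix polynomial $\Theta$ that is unitary on $\mathbb{T}$ satisfies $z^{\deg\Theta}H^{2}\subset\Theta H^{2}$. Hence $h_{j}$ is a polynomial of degree less than $\deg\Theta_{N-1}^{(j)}$. So $h=DUg$, where the components $g_{j}=z^{t_{j}}h_{j}$ have frequencies at least $L$ apart. The frequencies of $\xi$ lie in $[-d,-1]$, and Lemma \ref{one step} applies.

Suppose that $l\geq1$. Then the components $\xi_{j}$ of $B_{1}^{*}\xi$ lie in $z^{-(d+n+t_{j})}H^{2}\ominus\Theta_{l-1}^{(j)}H^{2}$. Since $(\xi\mid h)=\sum_{j}(\xi_{j}\mid h_{j})$, the estimate follows from the induction hypothesis and the Cauchy--Schwarz inequality.
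\end{proof}

\begin{proposition}\label{planar models}
Let $X\in\mathscr{L}(E)$ and $b\geq\max\{1,\|X\|\}$. Then $\{X\}$ has models over $A(\Omega)$ of all lengths.
\end{proposition}
\begin{proof}
Let $N\geq2$. Choose $r\in(\rho,1)$ and $\varepsilon>0$ with $2N\varepsilon b^{N}\leq1-r$. Apply Lemma \ref{tree} with $d=1$, write $B_{l}=D_{l}U_{l}\Lambda_{l}$ and let $m$ be the size of these matrices. The finite-dimensional space $Z:=z^{-1}H^{2}\ominus\Theta_{N}H^{2}$ is the orthogonal sum of
\begin{align*}
Z_{0}:=z^{-1}H^{2}\ominus H^{2},\qquad Z_{l}:=\Theta_{l-1}H^{2}\ominus\Theta_{l}H^{2}\quad(1\leq l\leq N).
\end{align*}
Let $P_{l}$ be the projection onto $Z_{l}$. For $f\in A(\mathbb{D})$ let $\pi(f)$ be the compression to $Z$ of multiplication by $f$. The spaces $z^{-1}H^{2}$ and $\Theta_{l}H^{2}$ are invariant under this multiplication. So $\pi$ is a unital contractive homomorphism, and
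\begin{align*}
\pi(f)=\sum_{k=0}^{N}\pi_{k}(f),\qquad\pi_{k}(f):=\sum_{l=0}^{N-k}P_{l+k}\pi(f)P_{l}.
\end{align*}
Lemma \ref{tree} gives $\|\pi_{k}(f)\|\leq\varepsilon\|f\|$ for $k\geq2$. Because $\pi$ is block triangular, the formula
\begin{align*}
\gamma_{0}(f):=\sum_{k=0}^{N}\pi_{k}(f)\otimes(rX)^{k}
\end{align*}
defines a unital bounded homomorphism on $A(\mathbb{D})$.

\textit{The upper bound.} Let $\|f\|\leq1$ and put $F(\zeta):=\sum_{k}\zeta^{k}\pi_{k}(f)$. For $|\zeta|=1$ the operator $F(\zeta)$ is the conjugate of $\pi(f)$ by the unitary $\sum_{l}\zeta^{l}P_{l}$. Hence $\|F(\zeta)\|\leq1$ for $|\zeta|\leq1$. It also follows that $\|\zeta^{-1}\pi_{0}(f)+\pi_{1}(f)\|\leq1+N\varepsilon$ on $\mathbb{T}$, and thus for $|\zeta|\geq1$ by the maximum principle. Consequently,
\begin{align*}
\|F(\zeta)\|\leq|\zeta|+2N\varepsilon b^{N}\leq|\zeta|+1-r,\qquad1\leq|\zeta|\leq b.
\end{align*}
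For $1\leq\lambda\leq b$ we conclude that $\|F(\zeta)\|\leq\lambda$ whenever $|\zeta|\leq r\lambda$. If $\|SXS^{-1}\|\leq\lambda$, then von Neumann's inequality for matrix polynomials, applied to $rSXS^{-1}$ on this disk, shows that $\gamma_{0}$ satisfies the estimate in (M1).

\textit{The subspaces.} Put $\Lambda_{0}:=z$, $Y_{l}:=\Theta_{l}\Lambda_{l}^{*}$ and $G_{l}:=Y_{l}\mathbb{C}^{m}$. Then $G_{0}=Z_{0}$. For $l\geq1$ we have $Y_{l}=\Theta_{l-1}D_{l}U_{l}$ and $\Lambda_{l}^{*}\mathbb{C}^{m}\perp H^{2}$, so $G_{l}\subset Z_{l}$. Fix $l<N$ and consider the orthonormal bases $x_{i}:=Y_{l}e_{i}$ of $G_{l}$ and $y_{i}:=Y_{l+1}U_{l+1}^{*}e_{i}$ of $G_{l+1}$. We have $Y_{l+1}U_{l+1}^{*}=Y_{l}\Lambda_{l}D_{l+1}$, and $\Lambda_{l}D_{l+1}$ is a delay. So $y_{i}=z^{t}x_{i}$ for some $t=t(l,i)\in\mathbb{N}$, and therefore
\begin{align}\label{powers}
\gamma_{0}(z^{t})(x_{i}\otimes v)=r\,y_{i}\otimes Xv,\qquad v\in E.
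\end{align}

\textit{Passage to $\Omega$.} Choose $\theta\in(0,1)$ such that $r\theta^{t}\geq\rho$ for the finitely many exponents $t(l,i)$. Let $\Delta$ be the smallest open disk around the origin that contains $\Omega$, and let $z_{0}$ be a common boundary point of $\Delta$ and $\Omega$. By smoothness, $\Omega$ contains an open disk $\Delta'$ with $z_{0}$ on its boundary. There is a M\"obius map that sends $\Delta$ to the upper half-plane and $z_{0}$ to $\infty$. It sends $\Delta'$ to a half-plane $\operatorname{Im}\zeta>c$. Let $g$ be this map followed by $\zeta\mapsto(\zeta-iy)/(\zeta+iy)$. For large $y>0$ the set $g(\Delta')$ contains $\theta\mathbb{D}^{-}$.

Now $g$ lies in the unit ball of $A(\Omega)$, and $\psi(z):=g^{-1}(\theta z)$ maps $\mathbb{D}^{-}$ into $\Omega$. Define $\gamma(f):=\gamma_{0}(f\circ\psi)$ for $f\in A(\Omega)$. Composition with $\psi$ is contractive, so (M1) holds. By (\ref{powers}), condition (M2) holds with $f_{i}:=\rho r^{-1}\theta^{-t}g^{t}$.
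\end{proof}

\subsection{Prescribed Costs}

We obtain the following converse to Theorem \ref{main}(i).

\begin{theorem}\label{planar}
Let $\Omega\subset\mathbb{C}$ be a non-empty bounded open set with smooth boundary. For every bounded operator $X$ on a non-zero Hilbert space there is a unital bounded homomorphism $\gamma$ on $A(\Omega)$ with $C_{\gamma}=C_{\{X\}}$.

In particular, suppose that $c_{0}=1$, $c_{n}\geq0$ and $\sup_{n\geq1}c_{n}^{1/n}<\infty$. Then there is such a $\gamma$ with
\begin{align*}
C_{\gamma}(\lambda)=\sup_{n\geq0}\frac{c_{n}}{\lambda^{n}},\qquad\lambda\geq1.
\end{align*}
\end{theorem}
\begin{proof}
The first assertion follows from Lemma \ref{transfer} and Proposition \ref{planar models}. For the second, let $J_{n}$ be the nilpotent Jordan block of size $n+1$ and put $X:=\bigoplus_{n\geq1}c_{n}^{1/n}J_{n}$. If $\|SXS^{-1}\|\leq\lambda$, then $c_{n}\leq\|X^{n}\|\leq\cond(S)\lambda^{n}$ for all $n$. Conversely, the $n$th summand is brought to norm at most $\lambda$ by a diagonal similarity whose entries form a geometric progression between $1$ and $\max\{1,c_{n}\lambda^{-n}\}$. If the supremum is finite, we take the direct sum of these similarities.
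\end{proof}

The homomorphisms in Theorem \ref{planar} are infinite direct sums. Every positive integer exponent can nevertheless be observed, up to an arbitrarily small error, for the functional calculus of a matrix.

\begin{remark}
Let $\kappa>1$ and $n\geq1$. Take the model $\gamma$ of $X:=\kappa J_{n}$ from Proposition \ref{planar models}, with length $N\geq\max\{2,n\}$. It acts on a finite-dimensional space, and $\gamma_{0}(z)$ is nilpotent. So $\gamma$ is the Dunford--Riesz functional calculus of the matrix $M:=\psi(\gamma_{0}(z))$, whose only eigenvalue $\psi(0)$ lies in $\Omega$. By (M1) and $n$ applications of (\ref{chain}),
\begin{align*}
(1-1/N)^{n}(\kappa/\lambda)^{n}\leq C_{\gamma}(\lambda)\leq(\kappa/\lambda)^{n},\qquad1\leq\lambda\leq\kappa.
\end{align*}
\end{remark}

\subsection{The Interpolation Bound}

Suppose that only $\|\gamma\|$ and $C_{\gamma}(1)$ are known. For the disk algebra these are the polynomial bound of $\gamma(z)$ and its constant of similarity to a contraction. We can determine the largest possible cost up to a factor $2$.

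\begin{corollary}\label{interpolation}
Let $\kappa>1$ and $\kappa^{n}\leq K\leq\kappa^{n+1}$ for an integer $n\geq1$. If $\gamma$ is a unital homomorphism on a unital uniform algebra with $\|\gamma\|\leq\kappa$ and $C_{\gamma}(1)\leq K$, then
\begin{align*}
C_{\gamma}(\lambda)\leq\frac{\kappa^{n}}{\lambda^{n}}+\frac{K}{\lambda^{n+1}},\qquad1\leq\lambda\leq\kappa.
\end{align*}
Moreover, there is a unital homomorphism on $A(\Omega)$ with $\|\gamma\|=\kappa$ and $C_{\gamma}(1)=K$ whose cost on $[1,\kappa]$ is the larger of the two terms on the right.
\end{corollary}
\begin{proof}
For the estimate use (\ref{two term bound}) with $\mu=\kappa$ and $\nu=1$. For the example use Theorem \ref{planar} with $c_{n}=\kappa^{n}$, $c_{n+1}=K$ and $c_{k}=0$ for all other $k\geq1$.
\end{proof}

For instance, if $\|\gamma\|=\kappa$ and $C_{\gamma}(1)=\kappa^{3/2}$, then (\ref{three lines}) bounds $C_{\gamma}(\sqrt{\kappa})$ by $\kappa^{3/4}$. By Corollary \ref{interpolation} the best possible bound lies between $\sqrt{\kappa}$ and $2\sqrt{\kappa}$.

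\subsection{Pisier's Result}

For $\Omega=\mathbb{D}$, any unbounded sequence $(c_{n})$ allowed in Theorem \ref{planar} gives $C_{\gamma}(1)=\infty$. We thus recover Pisier's theorem \cite{Pis97} that a polynomially bounded operator need not be similar to a contraction. For $c_{n}=\kappa^{n}$ with $\kappa>1$, the cost is infinite on all of $[1,\kappa)$. Even when the cost is finite for every $\lambda>1$, as it is in Pisier's example, its growth is not restricted.

\begin{corollary}
For every non-increasing function $\varphi\colon(1,2]\to[1,\infty)$ there is a unital bounded homomorphism $\gamma$ on $A(\Omega)$ such that $\varphi(\lambda)\leq C_{\gamma}(\lambda)<\infty$ for all $\lambda\in(1,2]$.
\end{corollary}
\begin{proof}
Choose positive integers $n_{1}<n_{2}<\cdots$ with
\begin{align*}
\Big(\frac{1+2/k}{1+1/k}\Big)^{n_{k}}\geq\varphi\Big(1+\frac{1}{k+1}\Big).
\end{align*}
Apply Theorem \ref{planar} with $c_{n_{k}}=(1+2/k)^{n_{k}}$ and $c_{n}=0$ for all other $n\geq1$. The term $c_{n_{k}}\lambda^{-n_{k}}$ dominates $\varphi$ on $[1+1/(k+1),1+1/k]$. For fixed $\lambda>1$ only finitely many terms exceed $1$.
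\end{proof}

\begin{remark}
Example \ref{sharp} involves a set of several operators and is not covered by Proposition \ref{planar models}. We do not know whether the factor $2$ in (\ref{main estimate}) is optimal for $A(\Omega)$, or whether Theorem \ref{main}(ii) holds with $A(\Omega)$ in place of $A(\mathbb{D}^{\infty})$.
\end{remark}

\section{Relation to Complete Spectral Constants}

If the norm is replaced by the completely bounded norm, then the exchange rate suggested by a single extremal pair is the true one. Indeed, let $K:=\|\gamma\|_{\mathrm{cb}}$ be finite. The infimum in Paulsen's theorem is attained, and by polar decomposition it is attained at a positive operator $S$. For $0\leq\theta\leq1$ the operator $S^{\theta}$ has condition number $K^{\theta}$, and $\|S^{\theta}\gamma(\cdot)S^{-\theta}\|_{\mathrm{cb}}\leq K^{1-\theta}$. Therefore
\begin{align*}
\inf\{\cond(S):\|S\gamma(\cdot)S^{-1}\|_{\mathrm{cb}}\leq\lambda\}=\max\{1,K/\lambda\}.
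\end{align*}
The exponents $n\geq2$ are thus a feature of ordinary spectral constants only.

Paulsen's theorem also gives $C_{\gamma}(1)\leq\|\gamma\|_{\mathrm{cb}}$. Suppose that $\gamma$ is the functional calculus of an operator $M$ on a convex $\Omega$ that contains the closure of its numerical range. Then $\|\gamma\|\leq2$ by the solution of Crouzeix's conjecture \cite{Jin,LS}, and the complete version in the preprint \cite{OAI} states that $\|\gamma\|_{\mathrm{cb}}\leq2$. In that setting the cost therefore never exceeds $2$.

\end{document}
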